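# Decomposing Balanced Circulations with Bounded Error at Every Node

Claude

*Autonomous unpublished manuscript*

This paper studies integer decomposition in the balanced circulation polytope $\mathscr P(N)$ of a balanced flow network with finite integral bounds. An integral point of $k\mathscr P(N)$ need not be a sum of $k$ balanced circulations. We prove that it is always a sum of $k$ integral, symmetric arc functions which respect all bounds and whose violations of flow conservation, added over all $k$ summands, amount to at most 4 at each node. This constant depends neither on $k$ nor on the network, and it cannot be lowered below 2. The same holds for the integer hull of every bounded bidirected system $a\le Mx\le b$, $l\le x\le u$. There, a row $v$ is not violated at all if $b_v-a_v\ge2$ and the point has slack at least 4 on both sides. The proof passes to $T$-joins with prescribed edge multiplicities. It removes the multiplicities by contracting dense sets and splitting nodes, and it ends with the Goldberg–Seymour theorem, which is used but not reproved.

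**Keywords:** balanced network flows; bidirected flows; integer decomposition; capacitated matching problems; skew-cut inequalities; $T$-joins

## 1. PRELIMINARIES

In a **balanced flow network** $N$, nodes and arcs come in complementary pairs $v,v'$ and $e=vw$, $e'=w'v'$. Complementary arcs have the same lower bound and the same capacity, and we assume that these are integers. A **balanced pseudoflow** is an integral arc function $f$ which respects the bounds and satisfies $f(e)=f(e')$. It is a **balanced circulation** if its excess $exc_f(v)$ vanishes at every node. The convex hull of the balanced circulations is denoted by $\mathscr P(N)$.

Fremuth-Paeger and Jungnickel [8] describe $\mathscr P(N)$ by the constraints of ordinary circulations, the symmetry constraints, and the skew-cut inequalities. This is a network form of the theorem of Edmonds and Johnson [6]. For ordinary circulations, the linear description also settles a second problem: every integral point in the $k$-th dilate of the polytope is a sum of $k$ integral circulations [2]. For balanced circulations, this fails, and deciding whether a given point decomposes is NP-complete even for $k=3$ [12]. We ask how far the failure can go.

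It is convenient to work with matrices. Call an integral matrix $M$ **bidirected** if $\sum_v|M_{ve}|\le2$ for every column $e$. For integral vectors $l,u,a,b$, put
$$X:=\{\xi \text{ integral}:\ l\le \xi\le u,\ a\le M\xi\le b\},\qquad P:=\operatorname{conv}X .$$
Let $k$ be a positive integer and $x\in kP$. We call the row $v$ **loose** if
$$b_v-a_v\ge2\qquad\text{and}\qquad ka_v+4\le (Mx)_v\le kb_v-4 .$$

**Theorem 1.1. (Decomposition Theorem).** *Let $M$ be bidirected, and let $x$ be an integral point of $kP$. Then, $x=x_1+\dots+x_k$ with integral vectors $l\le x_i\le u$ such that*
$$\sum_{i=1}^k \operatorname{dist}\big((Mx_i)_v,\,[a_v,b_v]\big)\le 4\qquad\text{for every row } v,$$
*and this sum is zero for every loose row. In particular, if all rows are loose, then $x$ is a sum of $k$ points of $X$.*

Choose one node from each complementary pair of $N$, and one variable for each complementary arc pair. The conservation laws then take the form $M\xi=0$, where $M$ is bidirected and has even column sums.

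**Corollary 1.2.** *Let $N$ have $n$ complementary node pairs. Every integral point of $k\mathscr P(N)$ is a sum of balanced pseudoflows $f_1,\dots,f_k$ with*
$$\sum_{i=1}^k|exc_{f_i}(v)|\le4\qquad\text{for every node } v.$$
*At least $k-2n$ of the $f_i$ are balanced circulations.*

**Proof:** The first claim is Theorem 1.1 with $a=b=0$. The total violation over the $n$ rows is at most $4n$. Since the column sums are even, each summand which is not a circulation contributes at least 2. □

As an example, let $P$ be the perfect matching polytope of the Petersen graph. This graph has six perfect matchings $F_1,\dots,F_6$. Each edge lies in two of them, and any two share exactly one edge. For $k\ge3$, the point $x:=\mathbf 1+(k-3)\chi^{F_1}$ lies in $kP$. In any representation $x=\sum\lambda_j\chi^{F_j}$, we have $\lambda_i+\lambda_j=1$ for $2\le i<j$, so that $\lambda_2=\frac12$. Hence, some row must be violated. The total violation of an equation is even, so the constant 4 cannot be replaced by a number below 2.

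Two weaker statements are easy to obtain. Euler-trail arguments (see Lemma 6.1) give an error of at most 1 in each summand, and thus up to $k$ in each row. Carathéodory's theorem makes all but $m$ summands exact, where $m$ is the number of columns. A bound which is independent of both $k$ and $M$ lies deeper. For the matching polytope, it is essentially the Goldberg–Seymour conjecture, proved by Chen, Jing, and Zang [4].

Decompositions into $b$-matchings were studied as generalized edge colorings by Hakimi and Kariv [9] and, with edge capacities, by Nakano, Nishizeki, and Saito [15]. Their bounds of Vizing type involve the edge multiplicities. Thomassen [20] and Hasanvand [10] obtain exact factorizations under connectivity assumptions. The recent preprint [22] relates colorings with node capacities to packings of $T$-joins, and derives exact results for structured graphs such as outerplanar ones. Theorem 1.1 makes no assumption on the graph. It allows arbitrary signs, equations, and lower and upper bounds on all variables.

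The bounds on the variables are the main obstacle. The usual way to remove a capacity, as in Theorem 32.3 of [8], is to subdivide the edge. This creates nodes without slack, and the Goldberg–Seymour theorem needs slack at every node. Paying one unit for each capacitated edge would give an error proportional to the degree. Sections 4 and 5 show how a bounded amount of slack can serve all edges at a node. Sections 2 and 3 prepare this, and Section 6 completes the proof.

## 2. SKEW CUTS

We first keep only the parity of the node constraints. From now on, $k\ge2$ is fixed, since Theorem 1.1 is trivial for $k=1$. As usual, $\delta(S)$ and $\gamma(S)$ denote the sets of edges with exactly one end and with both ends in $S$.

A **join system** $\mathscr I=(H,z,T,r)$ consists of a loopless multigraph $H=(V,E)$, a **root** $z\in V$, a set $T\subseteq V\setminus\{z\}$, and weights $r:E\to\{0,\dots,k\}$. Nodes other than $z$ are called **ordinary**. A **join** is an edge set $J$ such that an ordinary node has odd degree in $J$ if and only if it belongs to $T$. A **solution** consists of joins $J_1,\dots,J_k$ such that every edge $e$ lies in exactly $r(e)$ of them.

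A **skew cut** is a pair $(S,F)$ with $S\subseteq V\setminus\{z\}$, $F\subseteq\delta(S)$, and $|S\cap T|+|F|$ odd. Its **value** is
$$val(S,F):=r(\delta(S)\setminus F)+\sum_{e\in F}(k-r(e)).$$
Every join $J$ differs from $F$ on an odd number of edges of $\delta(S)$. For a solution, these numbers add up to $val(S,F)$. Hence, a solvable system satisfies

$$\begin{array}{lll}
(j1)& r(\delta(v))\equiv k\,|\{v\}\cap T| \pmod 2&\text{for all ordinary nodes }v,\\
(j2)& val(S,F)\ge k&\text{for all skew cuts }(S,F).
\end{array}$$

A system with these two properties is called **admissible**. A skew cut of value $k$ is called **tight**. Observe that (j1) implies
$$val(S,F)\equiv k \pmod 2\qquad\text{for all skew cuts.}\tag{1}$$

We need the description of the $T$-join polytope which follows from [7]; see [18, Chapter 29].

**Theorem 2.1.** *A real vector $r\in[0,k]^E$ satisfies (j2) if and only if $r/k$ is a convex combination of incidence vectors of joins.* □

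To **flip** an edge $e$ means to replace $r(e)$ by $k-r(e)$ and to change the membership in $T$ of its ordinary ends. This gives an equivalent system: in all joins, and in $F$ for all skew cuts with $e\in\delta(S)$, the membership of $e$ is reversed. Edges of weight 0 can be deleted. Hence, every system can be **normalized** so that $1\le r(e)\le k/2$ for all edges.

The **load** of $e$ is $\min\{r(e),k-r(e)\}$. An edge is **heavy** if its load is at least 2. A **token** of an ordinary node $v$ is an edge of load 1 between $v$ and $z$. Flipping does not affect these notions.

For $U\subseteq V$, the system $\mathscr I/U$ is obtained by deleting $\gamma(U)$ and identifying the nodes of $U$. The new node is the root if $z\in U$. Otherwise, it belongs to $T$ if and only if $|U\cap T|$ is odd. Contraction preserves admissibility.

For a tight skew cut $(S,F)$, we call $\mathscr I/(V\setminus S)$ the **inner system** and $\mathscr I/S$ the **outer system**. The next lemma is Schrijver's gluing technique [17], which also underlies Theorem 32.1 of [8].

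**Lemma 2.2. (Gluing).** *If the inner and the outer system of a tight skew cut are solvable, then so is $\mathscr I$.*

**Proof:** In either solution, each join differs from $F$ on exactly one edge of $\delta(S)$. The number of joins for which this edge is $e$ equals $r(e)$ if $e\notin F$, and $k-r(e)$ if $e\in F$. Hence, the two solutions can be numbered so that they agree on $\delta(S)$. The unions of corresponding joins solve $\mathscr I$. □

Let $(S,F)$ be tight and $e\in\delta(S)$. To **dissolve** $e$ means to flip it if $e\in F$, and then to replace it by $r(e)$ parallel edges of weight 1.

**Lemma 2.3. (Dissolving).** *Dissolving an edge $e$ of a tight skew cut $(S,F)$ preserves admissibility, and $(S,F\setminus\{e\})$ is tight afterward. If the new system is solvable, then so is the old one.*

**Proof:** We may assume that $e\notin F$ and $r(e)>0$. By Theorem 2.1, $r/k$ is the mean of a random join. Whenever this join contains $e$, replace $e$ by a uniformly random copy. This shows (j2) for the new system, and (j1) and tightness are clear.

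In a solution of the new system, each join differs from $F$ on only one edge of $\delta(S)$. Hence, the copies of $e$ lie in distinct joins. □

A token which is dissolved is replaced by 1 or $k-1$ tokens. Thus, dissolving never decreases the number of tokens of a node.

## 3. UNIT WEIGHTS

This section treats systems without heavy edges. It is the only place where we use the following result.

**Theorem 3.1. (Chen, Jing, and Zang [4]).** *Let $G$ be a loopless multigraph of maximum degree at most $k-1$ in which $2|\gamma(U)|\le k(|U|-1)$ for every node set $U$ of odd size. Then, $G$ has a proper edge coloring with $k$ colors.* □

We reduce to it by splitting off edges, a standard device for $T$-joins (see [21] and [18, Chapter 29]). The point to watch is that the tokens survive. Call $S\subseteq V\setminus\{z\}$ **odd** if $|S\cap T|$ is odd.

**Theorem 3.2.** *Let all weights be 1. Suppose that (j1) holds, that $|\delta(S)|\ge k$ for all odd sets $S$, and that every node of $T$ has a token. Then, the system is solvable.*

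**Proof:** We use induction on $|V|+|E|$.

Suppose first that some odd set $S$ has $|\delta(S)|=k$ and $2\le|S|\le|V|-2$. The inner and the outer system of $(S,\emptyset)$ are smaller. They satisfy the hypotheses, since $S$ contains a node of $T$ and hence a node with a token. Lemma 2.2 applies.

By (1), we may now assume that $|\delta(S)|\ge k+2$ for all odd sets other than singletons and $V\setminus\{z\}$. Isolated ordinary nodes can be deleted.

Suppose that some ordinary node $v$ is not in $T$, or has degree at least $k+2$. Let $E_v$ be $\delta(v)$ in the first case, and $\delta(v)$ without one token in the second case. Then, $|E_v|\ge2$.

If $E_v$ contains edges $vw_1,vw_2$ with $w_1\ne w_2$, replace them by an edge $w_1w_2$. Every cut loses 0 or 2 edges, and no degree changes except that of $v$. Hence, the hypotheses are preserved.

If all edges of $E_v$ lead to the same node $w$, delete two of them. We must check that an odd cut which separates $v$ from $w$ had at least $k+2$ edges. If $v\in T$, the cut contains $|E_v|\ge k+1$ edges, and (1) applies. If $v\notin T$, moving $v$ to the other side gives an odd cut with at least two edges fewer.

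In both cases, the smaller system has a solution. Put the two old edges into the join which contains $w_1w_2$ or, respectively, into $J_1$.

There remains the case where all ordinary nodes are in $T$ and have degree $k$. Then, $G:=H-z$ has maximum degree at most $k-1$. For $|U|$ odd,
$$2|\gamma(U)|=k|U|-|\delta(U)|\le k(|U|-1).$$
Color $G$ by Theorem 3.1, and give the colors missing at each node to its tokens. The color classes form a solution. □

## 4. NODE SPLITTING

Dissolving removes a heavy edge, provided that the edge lies in a tight cut. We create such cuts by splitting nodes.

Let $v$ be an ordinary node and $A\subseteq\delta(v)$. The system $\mathscr I(A,t)$ is obtained by replacing $v$ with two nodes $p$ and $q$. The edges of $A$ are attached to $p$, the other edges of $v$ are attached to $q$, and a new edge $g=pq$ of weight $t\in\{0,\dots,k\}$ is added. We put $p\notin T$, and $q\in T$ if and only if $v\in T$. A solution of $\mathscr I(A,t)$ yields a solution of $\mathscr I$ by omitting $g$.

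**Lemma 4.1.** *Let $\mathscr I$ be admissible. Then, $\mathscr I(A,t)$ is admissible for some $t$, and all such $t$ satisfy $t\equiv r(A)\pmod 2$. If the largest such $t$ is at most $k-2$, then, for this $t$, there is a tight skew cut $(S,F)$ with $g\in F$.*

**Proof:** Condition (j1) holds if and only if $t\equiv r(A)$. Every join of $\mathscr I$ extends uniquely to a join of the split system. By Theorem 2.1, the real numbers $t\in[0,k]$ which satisfy (j2) therefore form a nonempty interval.

A skew cut with $g\in\delta(S)$ imposes an upper bound on $t$ if $g\in F$, and a lower bound otherwise. By (1), these bounds are integers congruent to $r(A)$. The interval either has one of them as an end point or equals $[0,k]$. This proves the first claim.

For the second claim, the weight $t+2$ violates an upper bound. By (1), the corresponding cut is tight for the weight $t$. □

When $t$ is maximal, one of $p$ and $q$ typically lies in the set $S$ of a tight cut. In the inner system, this node receives $k-t$ new tokens from $g$. The other node receives nothing. The following lemma shows that two chosen tokens can always be placed on the side which needs them.

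**Lemma 4.2. (Placing the Tokens).** *Let $\mathscr I$ be admissible and $A\subseteq\delta(v)$ with $r(A)\le k$. Let $Z\subseteq\delta(v)\setminus A$ consist of two tokens of weight 1. Then, one of the following holds:*

*(a) $\mathscr I(A,r(A))$ is admissible.*

*(b) For some $t\le r(A)-2$, the system $\mathscr I(A,t)$ is admissible and has a tight skew cut $(S,F)$ with $g\in F$ and $p\in S$.*

*(c) For some $t\le r(A)-4$, the system $\mathscr I(A\cup Z,t)$ is admissible and has a tight skew cut $(S,F)$ with $g\in F$ and $q\in S$.*

**Proof:** Let $t_1$ and $t_2$ be the largest weights for which $\mathscr I(A,t_1)$ and $\mathscr I(A\cup Z,t_2)$ are admissible. The skew cut $(\{p\},\{g\})$ shows that $t_1\le r(A)$.

Suppose that (a) and (b) fail. By Lemma 4.1, we have $t_1\le r(A)-2$, and $\mathscr I(A,t_1)$ has a tight skew cut $(S_1,F_1)$ with $g\in F_1$, $q\in S_1$, and $p\notin S_1$.

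Both tokens of $Z$ lie in $\delta(S_1)$. Neither belongs to $F_1$, since otherwise they would contribute at least $k$ to the value, while $g$ contributes at least 2. Moving $Z$ from $q$ to $p$ thus leaves a skew cut and lowers its value by 2. It follows that $t_2\le t_1-2\le r(A)-4$.

By Lemma 4.1, $\mathscr I(A\cup Z,t_2)$ has a tight skew cut $(S_2,F_2)$ with $g\in F_2$. Assume that $p\in S_2$. As before, $Z\subseteq\delta(S_2)\setminus F_2$. In $\mathscr I(A,t_1)$, this skew cut then has the value $k-2-(t_1-t_2)<k$, a contradiction. Hence, $q\in S_2$, and (c) holds. □

Suppose that each heavy edge is assigned to one of its ordinary ends, called its **owner**. We call the system **equipped** if every ordinary node satisfies one of the following conditions:

- (e0) It owns no edge and has at least one token.
- (e1) It owns at most one edge and has at least two tokens.
- (e2) It has at least four tokens, and the edges it owns, with at most one exception, have total load at most $k-1$.

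These conditions are preserved if a node gains tokens or loses owned edges.

**Theorem 4.3.** *Every admissible equipped system is solvable.*

**Proof:** Let $\mathscr I$ be normalized. We use induction on the number of heavy edges. If there are none, Theorem 3.2 applies. All systems constructed below are admissible by Section 2 and Lemmas 4.1 and 4.2. A heavy edge which survives in such a system keeps its owner. If the owner is split, the edge belongs to the part to which it is attached.

*A node with one edge.* Suppose that $v$ owns exactly one edge $e$, so that it has at least two tokens. Let $A$ consist of $e$ and one token, and choose $t$ by Lemma 4.1. The skew cuts $(\{p\},\{g\})$ and $(\{p\},\{e\})$ give
$$r(e)-1\le t\le r(e)+1 .$$
By parity, one of them is tight. Dissolve all edges at $p$. Both $p$ and $q$ have a token and own nothing. The result is equipped and has fewer heavy edges, so we are done.

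*A node with several edges.* Otherwise, some node $v$ has at least four tokens and owns edges $e_0,e_1,\dots,e_m$, where $m\ge1$ and
$$r(e_1)+\dots+r(e_m)\le k-1 .$$
We remove $e_1,\dots,e_m$ in turn, spending only one token on all of them. We maintain an admissible system whose solvability implies that of $\mathscr I$, together with a distinguished edge $\pi$ at $v$, called the **port**. Before $e_j$ is treated, the following properties hold:

(i) $r(\pi)\le1+r(e_1)+\dots+r(e_{j-1})$.

(ii) Either $\pi$ is a token of weight 1, or $\pi$ joins $v$ to an ordinary node $w$ such that $(\{w\},\{\pi\})$ is tight and all other edges at $w$ have weight 1.

(iii) Every edge other than $\pi$ either has weight 1, or is a heavy edge of $\mathscr I$ with its original weight and is not among $e_1,\dots,e_{j-1}$.

(iv) The node $v$ has at least three tokens other than $\pi$. Every other ordinary node satisfies one of (e0)–(e2), where $\pi$ is owned by no node.

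Initially, $\pi$ is a token of $v$. If $e_j$ has already been dissolved, we pass to $j+1$. Otherwise, put $A:=\{\pi,e_j\}$, so that $r(A)\le k$. Let $Z$ consist of two tokens of $v$ other than $\pi$, and apply Lemma 4.2. In each of its three cases, $q$ retains a token.

In Cases (b) and (c), the lemma provides a tight skew cut $(S,F)$ with $g\in F$. In Case (a), we take $F:=\{g\}$, with $S:=\{p\}$ if $\pi$ is a token and $S:=\{p,w\}$ otherwise. By (ii), this is a skew cut of value $r(\pi)+r(e_j)+k-r(A)=k$.

In all cases, *some node of $S$ has a token*. This is clear in Cases (a) and (c), and also in Case (b) if $\pi$ is a token. In Case (b), it remains to exclude $S=\{p\}$. This would force $F=\{g\}$ or $F=\{g,\pi,e_j\}$. The respective values are $k+r(A)-t$ and $3k-r(A)-t$, and both exceed $k$.

If $\pi$ is not a token and $\pi\notin\delta(S)$, dissolve it by means of the tight cut at $w$. This leaves $(S,F)$ tight. Next, dissolve all edges of $\delta(S)$ except $g$. Now, $F=\{g\}$, and every edge other than $g$ is as described in (iii). By Lemma 2.2, it suffices to solve the inner and the outer system. In the latter, the contracted node has a token and owns nothing.

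*Cases (a) and (b).* Here, $p\in S$ and $q\notin S$. In the inner system, dissolve $g$. The node $p$ owns at most $e_j$, and it has at least two tokens. These come from $e_j$ in Case (a), and from $g$ in Case (b), where $k-t\ge2$. Hence, the inner system is equipped. It does not contain $e_0$ as a heavy edge, so it is solvable by induction.

In the outer system, rename $q$ as $v$, and take $g$ as the new port, with the contracted node as $w$. Since $t\le r(A)$, Properties (i)–(iv) hold for $j+1$. We continue with this system.

*Case (c).* Here, $q\in S$ and $p\notin S$. Dissolve $g$ in both systems.

In the inner system, $q$ receives $k-t\ge4$ tokens from $g$, and it owns only edges which were owned by $v$. Thus, it satisfies (e2). The inner system is equipped and does not contain $e_j$ as a heavy edge.

In the outer system, $p$ has the two tokens of $Z$ and owns at most $e_j$. The outer system is equipped and does not contain $e_0$ as a heavy edge. Both systems are solvable by induction, and the proof is complete in this case.

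If Case (c) never occurs, we eventually pass $e_m$. Dissolve the port, unless it is a token. Then, $v$ has at least three tokens and owns at most $e_0$. The system is equipped and has fewer heavy edges than $\mathscr I$, so it is solvable by induction. □

## 5. DENSE SETS

Theorem 4.3 needs an assignment of the heavy edges in which no node is overloaded. We show that the obstructions to such an assignment can be contracted.

In a normalized system, call $U\subseteq V$ **dense** if $|U|\ge2$ and $r(\gamma(U))\ge k(|U|-1)$. The next lemma is modeled on Catlin's collapsible subgraphs [3] and on Jaeger's use of two spanning trees [13]. The additional requirement here is that every edge be used exactly $r(e)$ times.

We use two facts about matroids (see [5] and [18, Chapter 42]).

- The union of two copies of a matroid with rank function $\rho$ has the rank function $\rho_2(Y)=\min_{W\subseteq Y}\{|Y\setminus W|+2\rho(W)\}$.
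- A matroid on $E'$ with rank function $\rho_2$ has $h$ bases which use each element $e$ at most $r(e)$ times if and only if $r(E'\setminus Y)\ge h(\rho_2(E')-\rho_2(Y))$ for all $Y\subseteq E'$.

**Lemma 5.1. (Contraction).** *Let $\mathscr I$ be normalized and admissible, and let $U$ be an inclusion-minimal dense set. If $\mathscr I/U$ is solvable, then so is $\mathscr I$.*

**Proof:** Put $E':=\gamma(U)$ and $h:=\lfloor k/2\rfloor$, so that $r(e)\le h$ for all edges. Let $\rho$ be the rank function of the graphic matroid of $(U,E')$.

If $(U,W)$ is disconnected, minimality applied to its components gives $r(W)\le k\rho(W)$. Hence,
$$r(E'\setminus W)\ge k(|U|-1-\rho(W))\qquad\text{for all }W\subseteq E'.$$
For $Y\subseteq E'$, choose $W\subseteq Y$ which attains $\rho_2(Y)$. Then,
$$r(E'\setminus Y)\ge 2h(|U|-1-\rho(W))-h|Y\setminus W|=h\big(2(|U|-1)-\rho_2(Y)\big).$$
Taking $Y=E'$ shows that $\rho_2(E')=2(|U|-1)$. We thus obtain $h$ pairs $(B_i,B_i')$ of edge-disjoint spanning trees of $(U,E')$ such that each edge $e$ occurs in at most $r(e)$ pairs.

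For $Y\subseteq E'$, let $\partial Y$ be the set of nodes of odd degree in $Y$. Recall that, for every $R\subseteq U$ of even size, a spanning tree contains a set $Y$ with $\partial Y=R$.

Let $J_1,\dots,J_k$ solve $\mathscr I/U$, and regard these sets as subsets of $E\setminus E'$. Let $T_i$ be the set of ordinary nodes of $U$ at which $J_i$ has the wrong parity. If $z\notin U$, then $|T_i|$ is even. If $z\in U$, add $z$ to $T_i$ when this is needed to make $|T_i|$ even. By (j1),
$$\partial\{e\in E':\ r(e)\text{ odd}\}=T_1\triangle\cdots\triangle T_k.\tag{2}$$
It suffices to find sets $Y_i\subseteq E'$ with $\partial Y_i=T_i$ and $\sum_i\chi^{Y_i}=r$ on $E'$.

For $1\le i\le h-1$, choose $D_i$ with
$$B_i\subseteq D_i\subseteq B_i\cup B_i'\qquad\text{and}\qquad\partial D_i=T_{2i-1}\triangle T_{2i}.$$
There are one or two indices $j$ with $2h-1\le j\le k-1$. For these, choose $Y_j$ with $\partial Y_j=T_j$ inside $B_h$ and $B_h'$, respectively.

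Let $s(e)$ count the sets $D_i$ and $Y_j$ chosen so far which contain $e$. Then, $s(e)\le r(e)$. Put
$$Y_k:=\{e\in E':\ r(e)-s(e)\text{ odd}\}.$$
By (2), we have $\partial Y_k=T_k$. Moreover, $r-s-\chi^{Y_k}=2\mu$ for some integral $\mu\ge0$.

Let $d(e)$ count the sets $D_i$ which contain $e$. If $\mu(e)\ge1$, then $d(e)+2\mu(e)\le h$, and so $d(e)+\mu(e)\le h-1$. Hence, there are sets $C_i\subseteq E'\setminus D_i$, $1\le i\le h-1$, with $\sum_i\chi^{C_i}=\mu$.

Finally, choose $R_i\subseteq B_i$ with $\partial R_i=T_{2i-1}\triangle\partial C_i$, and put
$$Y_{2i-1}:=C_i\cup R_i,\qquad Y_{2i}:=C_i\cup(D_i\setminus R_i).$$
These two sets have the required parities, and their incidence vectors add up to $2\chi^{C_i}+\chi^{D_i}$. Hence, $\sum_i\chi^{Y_i}=r$. □

**Theorem 5.2.** *An admissible join system is solvable if every ordinary node has a token, and every ordinary node which meets a heavy edge has at least four tokens.*

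**Proof:** Normalize the system and use induction on $|V|$. The hypotheses are preserved by contraction. By Lemma 5.1, we may assume that there is no dense set.

Let $Y$ be a nonempty set of heavy edges and $U$ the set of their ends. Then,
$$r(Y)<k(|U|-1)\le k|U\setminus\{z\}| .$$
By the max-flow min-cut theorem, the weight of each heavy edge can be distributed fractionally among its ordinary ends so that every node receives less than $k$.

We round this distribution as in [14]. Choose one with minimal support. The edges which are shared between two ends form a forest, since otherwise we could shift weight around a cycle without changing what any node receives. Root each tree of this forest, and assign every shared edge to the end farther from the root of its tree. Assign every other heavy edge to the end which receives its weight.

Now, each node owns at most one shared edge, and its other edges have total weight at most $k-1$. Hence, the system is equipped, and Theorem 4.3 applies. □

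**Corollary 5.3.** *In every admissible join system, there are edge sets $J_1,\dots,J_k$ which use each edge $e$ exactly $r(e)$ times and have the following property. At each ordinary node $v$, at most four of these sets violate the parity condition, and none does if $v$ has at least four tokens.*

**Proof:** At every ordinary node with fewer than four tokens, add four new tokens of weight 1. This preserves (j1). It also preserves (j2) by Theorem 2.1: take a random join with mean $r/k$, and add all new tokens to it with probability $1/k$. Apply Theorem 5.2 and discard the new tokens. □

## 6. PROBLEM REDUCTION

It remains to pass from parities to the actual values of the rows. The following lemma is a bidirected version of the classical balancing of color classes along Euler trails; compare [10, 11, 22].

**Lemma 6.1. (Balancing).** *Let $M$ be bidirected, and let $x_1,\dots,x_k$ be integral vectors between $l$ and $u$. They can be replaced by integral vectors between $l$ and $u$ with the same sum so that, in every row $v$,*

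*(a) the number of indices $i$ with $(Mx_i)_v$ odd is unchanged, and*

*(b) any two of the values $(Mx_i)_v$ differ by at most 2.*

**Proof:** Among all families with the given sum and bounds which satisfy (a), choose one which minimizes $\sum_{i,v}(Mx_i)_v^2$. Suppose that $d:=x_j-x_i$ has $|(Md)_{v_0}|\ge3$ for some row $v_0$.

For each nonzero column $M_e$, take $|d_e|$ copies of $\operatorname{sign}(d_e)M_e$. Regard each copy as an edge with two signed ends. An entry $\pm2$ gives two ends in the same row. If the only nonzero entry is $\pm1$, the second end is placed at an extra node.

In each row, pair off ends of opposite signs as far as possible. This strings the copies into open and closed chains. In row $v$, it leaves $|(Md)_v|$ unpaired ends, all with the sign of $(Md)_v$.

Let $K$ be the multigraph which has one edge for each open chain, joining its two unpaired ends. Partition the edges of $K$ into circuits (loops included) and paths whose ends have odd degree in $K$. Let $C$ be a member of this partition which meets $v_0$. Let $y_e$ be $\operatorname{sign}(d_e)$ times the number of copies of column $e$ in the chains of $C$.

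Replace $x_i$ and $x_j$ by $x_i+y$ and $x_j-y$. Each new coordinate lies between the two old ones. In row $v$, the two values move toward each other by $\deg_C(v)\le|(Md)_v|$. An odd step occurs only where the two values have opposite parities, so (a) is preserved. No row contributes more than before to the sum of squares. The row $v_0$ contributes less, since $1\le\deg_C(v_0)\le2<|(Md)_{v_0}|$. This is a contradiction. □

**Proof of Theorem 1.1:** By a translation, we may assume that $l=0$. A loose row has $b_v-1\ge a_v+1$. After multiplying it by $-1$ if necessary, we may therefore assume that
$$(Mx)_v\le k(b_v-1)\qquad\text{for every loose row }v.\tag{3}$$
Put $y_v:=(Mx)_v-ka_v$. Let $\omega_v:=\max\{b_v-a_v,\,y_v\}$ for loose rows, and $\omega_v:=b_v-a_v$ for the other rows.

*The join system.* The ordinary nodes are the rows of $M$, and $T:=\{v: a_v\text{ odd}\}$. The edges come in bundles of parallel edges:

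- A column $e$ with two odd entries gives $u_e$ edges between these two rows. A column with one odd entry gives $u_e$ edges between this row and $z$. In both cases, the bundle has total weight $x_e$.
- A row $v$ gives $\omega_v$ edges between $v$ and $z$, of total weight $y_v$.

Within each bundle, the weights are integers which differ by at most 1. They lie between 0 and $k$. Every loose row $v$ has at least $y_v\ge4$ tokens.

Condition (j1) holds since $r(\delta(v))\equiv(Mx)_v+y_v\equiv ka_v\pmod 2$.

To check (j2), write $x/k$ as the mean of a random point $\xi\in X$. Select $\xi_e$ edges uniformly at random from the bundle of each column $e$, and $(M\xi)_v-a_v$ edges from the bundle of each row $v$. The result is a join. Hence, (j2) holds for the real weights obtained by averaging $r$ within each bundle.

If $F$ contains all or none of each bundle, averaging does not change $val(S,F)$. Otherwise, some bundle contains edges $e'\in F$ and $e''\in\delta(S)\setminus F$, and
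$$val(S,F)\ge k-r(e')+r(e'')\ge k-1 .$$
By (1), the value is at least $k$. Thus, the system is admissible.

*The summands.* Choose $J_1,\dots,J_k$ by Corollary 5.3. Let $x_i(e)$ and $s_i(v)$ be the numbers of edges of $J_i$ in the bundles of column $e$ and of row $v$. For a column without odd entries, divide $x_e$ into $k$ integers between 0 and $u_e$ in any way. Then, $0\le x_i\le u$, $\sum_i x_i=x$, and $\sum_i s_i(v)=y_v$. Define
$$\varepsilon_i(v):=\begin{cases}(Mx_i)_v-a_v&\text{if $v$ is loose,}\\ (Mx_i)_v-a_v-s_i(v)&\text{otherwise.}\end{cases}$$

If $v$ is not loose, these $k$ numbers have sum 0, and at most four of them are odd. If $v$ is loose, they have sum $y_v$, and $\varepsilon_i(v)\equiv s_i(v)\pmod 2$ for all $i$. Hence, at most $y_v$ of them are odd.

Extend $M$ by one slack column for each row which is not loose. The corresponding variable takes the values $s_i(v)$ and has the bounds $0$ and $b_v-a_v$. The extended matrix is bidirected. By Lemma 6.1, we may assume in addition that, for every $v$, any two of the numbers $\varepsilon_i(v)$ differ by at most 2.

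Let $v$ be a row which is not loose. Since the sum is 0, all $\varepsilon_i(v)$ lie in $\{-1,0,1\}$, and at most four are nonzero. As $0\le s_i(v)\le b_v-a_v$, the distance of $(Mx_i)_v$ from $[a_v,b_v]$ is at most $|\varepsilon_i(v)|$. This gives the asserted bound.

Let $v$ be a loose row. If some $\varepsilon_i(v)$ were negative, all of them would be at most 1. At most $y_v$ would be equal to 1, and their sum would be less than $y_v$, which is impossible. If some $(Mx_i)_v$ exceeded $b_v$, all of these values would be at least $b_v-1$, contradicting (3). Hence, $a_v\le(Mx_i)_v\le b_v$ for all $i$. □

## 7. CONSEQUENCES

Let $G$ be a multigraph with integral degree bounds $a,b$ and edge capacities $c$. A **factor** is an integral vector $\xi$ with $0\le\xi\le c$ and $a(v)\le\xi(\delta(v))\le b(v)$ for all nodes $v$. Theorem 1.1, applied to the incidence matrix of $G$, gives an exact criterion.

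**Corollary 7.1.** *Suppose that the integral vector $x$ satisfies*
$$b(v)-a(v)\ge2,\qquad ka(v)+4\le x(\delta(v))\le kb(v)-4\qquad\text{for all nodes }v.$$
*Then, $x$ is a sum of $k$ factors if and only if $x/k$ lies in the convex hull of the factors.* □

The latter condition is expressed by the bounds and the skew-cut inequalities [6, 8], and it can be tested in polynomial time [16]. For capacitated $b$-matchings, choose $a$ negative and large in absolute value, so that only the condition $x(\delta(v))\le kb(v)-4$ remains. For capacitated edge covers, choose $b$ large, so that only $x(\delta(v))\ge ka(v)+4$ remains.

If the rows have some slack, but less than 4, a fixed denominator suffices.

**Corollary 7.2.** *Let $M$ be bidirected, and let $x\in kP$ be integral. If $b_v-a_v\ge2$ and $ka_v<(Mx)_v<kb_v$ for all rows, then $4x$ is a sum of $4k$ points of $X$.*

**Proof:** All rows are loose for the point $4x\in4kP$. □

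The last application concerns sums of circuits. Suppose that nonnegative integral edge weights $r$ satisfy
$$r(\delta(v))\text{ even for all nodes }v,\qquad r(e)\le r(\delta(S)\setminus\{e\})\text{ for all }S\text{ and }e\in\delta(S).\tag{4}$$
Then, $r$ is a sum of circuits if the graph is planar [19] or, more generally, has no Petersen minor [1]. This is false for arbitrary graphs, but only by a bounded amount at each node.

**Corollary 7.3.** *In any loopless multigraph, weights which satisfy (4) are a sum of incidence vectors of circuits and paths such that each node is an end of at most four of the paths.*

**Proof:** Add an isolated root, put $T:=\emptyset$, and choose $k\ge\max\{2,r(E)\}$. Skew cuts with $|F|=1$ have value at least $k$ by (4). Those with $|F|\ge3$ have value at least $3k-r(E)\ge k$. Hence, Corollary 5.3 applies. Partition each $J_i$ into circuits and paths so that each node of odd degree is an end of exactly one path, and no other node is an end of a path. □

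Two questions remain open. The best constant in Corollary 1.2 is either 2 or 4, and we have not determined which. We also do not know whether every integral point of $kP$ decomposes exactly as soon as all row constraints hold strictly. This would cover the rows with $b_v-a_v=1$ and those with slack 1, 2, or 3, for which Theorem 1.1 gives only the error bound.
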